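# A SHORT COMPLEXITY PROOF FOR AN ADAPTIVE LONG STEP INTERIOR POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

Salahi's adaptive long step algorithm for linear optimization, started at a strictly feasible point of a fixed large neighborhood of the central path, stops within $O(n\log\frac{(x^0)^Ts^0}{\epsilon})$ iterations. We give a short, self-contained proof of this theorem for every value $\tau>1$ of the neighborhood parameter. The adaptive barrier parameter never exceeds the smallest complementarity product. As a result, the second-order error of a step can be charged directly to the duality gap that the step removes. The usual scaling and norm estimates are not needed, nor is a uniform lower bound on the step size.

*Keywords:* linear optimization, interior point methods, adaptive barrier parameter, large neighborhood, iteration complexity

*Classification:* 90C05, 90C51

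## 1. INTRODUCTION

Let $A\in R^{m\times n}$ have rank $m$, and let $b\in R^m$, $c\in R^n$. We study the linear optimization problem

$$\text{(P)}\qquad \min\{c^Tx:\ Ax=b,\ x\ge0\}$$

together with its dual

$$\text{(D)}\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$

Let $\mathcal F^0$ be the set of feasible triples $(x,y,s)$ with $x,s>0$, assumed nonempty. The duality gap of such a triple is $x^Ts$, and we put $\mu_g=x^Ts/n$. For a fixed $\gamma\in(0,1)$, long step algorithms work in the large neighborhood

$$\mathcal N_\infty^-(\gamma)=\{(x,y,s)\in\mathcal F^0:\ x_is_i\ge\gamma\mu_g,\ i=1,\dots,n\}.\tag{1}$$

Write $xs$ for the componentwise product and $e$ for the vector of ones. Given a barrier parameter $\mu>0$, the search direction is the unique solution of the Newton system

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu e-xs.\tag{2}$$

We denote the residual and its sum by

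$$r=xs-\mu e,\qquad \rho=e^Tr=n(\mu_g-\mu).$$

A step of size $\alpha$ leads to $(x(\alpha),y(\alpha),s(\alpha))=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$. By (2), this point satisfies the equality constraints of (P) and (D), and

$$x_i(\alpha)s_i(\alpha)=(1-\alpha)x_is_i+\alpha\mu+\alpha^2\Delta x_i\Delta s_i.\tag{3}$$

Since $\Delta x^T\Delta s=-(A\Delta x)^T\Delta y=0$, averaging (3) over $i$ gives

$$\mu_g(\alpha)=(1-\alpha)\mu_g+\alpha\mu,\qquad\text{that is,}\qquad x(\alpha)^Ts(\alpha)=x^Ts-\alpha\rho.\tag{4}$$

Classical long step algorithms take $\mu$ to be a prescribed fraction of $\mu_g$. Their $O(n\log\frac{(x^0)^Ts^0}{\epsilon})$ iteration bound is proved by Mizuno, Todd and Ye [2] and in Wright's book [4, Theorem 5.11]. Salahi [3] instead computes $\mu$ from the logarithmic barrier function at the current iterate. His main result [3, Theorem 2.8] is that the same bound holds for this rule.

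These proofs share one plan. The Newton system is scaled, and $\Delta x\Delta s$ is bounded in terms of $\|(xs)^{-1/2}r\|^2$. This norm is expanded, and the resulting sum $\sum_i1/(x_is_i)$ is estimated from (1). That yields a step size of order at least $1/n$, which is finally converted into a decrease of the gap. In [3] the estimate of $\Delta x\Delta s$ is quoted from [2].

Our aim is to prove Salahi's theorem without this chain of estimates. The adaptive rule makes $r$ nonnegative, so the second-order term is controlled by the *linear* quantity $\rho$. By (4), $\rho$ is also the rate at which the gap falls. One inequality therefore shows both that a step stays in the neighborhood and that it makes enough progress.

The following lemma is the only estimate of the search direction that we need. Combining $4uv\le(u+v)^2$ with orthogonality is a device taken from [2], and the sign of the residual has been exploited before by Ai and Zhang [1], for a different algorithm.

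**Lemma 1.1.** Let $(x,y,s)\in\mathcal F^0$ and $0<\mu\le\min_jx_js_j$. Then the solution of (2) satisfies

$$4\Delta x_i\Delta s_i\ge r_i-\rho,\qquad i=1,\dots,n.$$

P r o o f. For each $j$ we have $0\le r_j\le x_js_j$, so

$$4x_js_j\,\Delta x_j\Delta s_j\le(s_j\Delta x_j+x_j\Delta s_j)^2=r_j^2\le x_js_j\,r_j.$$

Thus $4\Delta x_j\Delta s_j\le r_j$. Summing over $j\ne i$ and using $\Delta x^T\Delta s=0$ gives $-4\Delta x_i\Delta s_i\le\rho-r_i$. □

## 2. ADAPTIVE LONG STEP ALGORITHM

Fix $\tau>1$ and put

$$\gamma=\frac1\tau,\qquad \delta=2\gamma(1-\gamma)=\frac{2(\tau-1)}{\tau^2}\in\left(0,\tfrac12\right].$$

Let $\mu_h=(x_1s_1\cdots x_ns_n)^{1/n}$. The barrier parameter $\mu_t$ of [3] is the smaller positive solution of

$$f(\mu):=\frac{\mu_g}{\mu}+\log\frac{\mu}{\mu_h}=\tau.\tag{5}$$

Two evaluations of $f$ show that $\mu_t$ exists and locate it in the interval found in [3].

**Lemma 2.1.** If $(x,y,s)\in\mathcal N_\infty^-(\gamma)$, then (5) has exactly two positive solutions, and the smaller one satisfies

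$$\tfrac12\gamma\mu_g<\mu_t\le\gamma\mu_g.$$

P r o o f. Since $f'(\mu)=(\mu-\mu_g)/\mu^2$, the function $f$ decreases strictly on $(0,\mu_g]$ and then increases strictly, with $f(\mu)\to\infty$ as $\mu\to\infty$. By (1) and the arithmetic-geometric mean inequality, $\gamma\mu_g\le\mu_h\le\mu_g$. As $\log(2\tau)\le\log2+\tau-1<\tau$, it follows that

$$f(\gamma\mu_g)\le\tau<2\tau-\log(2\tau)\le f(\tfrac12\gamma\mu_g).$$

The intermediate value theorem finishes the proof. □

The algorithm of [3] is as follows.

> **Adaptive Algorithm.**
>
> **Input:** $\tau>1$, $\epsilon>0$ and $(x^0,y^0,s^0)\in\mathcal N_\infty^-(\gamma)$, where $\gamma=1/\tau$.
>
> **while** $x^Ts\ge\epsilon$
>
> 1. Find $\mu_t$ from (5) and solve (2) with $\mu=\mu_t$.
> 2. Let $\alpha_c=\sup\{\alpha\ge0:\ (x(\alpha),y(\alpha),s(\alpha))\in\mathcal N_\infty^-(\gamma)\}$.
> 3. Replace $(x,y,s)$ by $(x(\alpha_c),y(\alpha_c),s(\alpha_c))$.
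>
> **end**

Lemma 2.1 gives $\rho>0$, so $\alpha_c$ is finite by (4). By continuity, the new point is feasible and satisfies the inequalities $x_is_i\ge\gamma\mu_g$. If its gap is positive, it lies in $\mathcal N_\infty^-(\gamma)$ and $\alpha_c$ is the maximum step size used in [3]. Otherwise it is optimal and the algorithm stops.

We now measure a step by the amount of gap it removes. No step can leave the neighborhood before it has removed $\delta\mu_g$.

**Theorem 2.2.** Let $(x,y,s)\in\mathcal N_\infty^-(\gamma)$, and let the direction solve (2) with $\mu=\mu_t$. Then $(x(\alpha),y(\alpha),s(\alpha))\in\mathcal N_\infty^-(\gamma)$ whenever $0\le\alpha\rho\le\delta\mu_g$.

P r o o f. Put $d_i=x_is_i-\gamma\mu_g$. Since $\mu_t\le\gamma\mu_g$, we have $r_i\ge d_i\ge0$. Hence Lemma 1.1 applies and gives $4\Delta x_i\Delta s_i\ge d_i-\rho$. Since $\mu_t>\frac12\gamma\mu_g$, we also have $4(1-\gamma)\mu_t\ge\delta\mu_g$. By (3) and (4),

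$$
\begin{aligned}
x_i(\alpha)s_i(\alpha)-\gamma\mu_g(\alpha)
&=(1-\alpha)d_i+\alpha(1-\gamma)\mu_t+\alpha^2\Delta x_i\Delta s_i\\
&\ge\Big(1-\frac\alpha2\Big)^2d_i+\frac\alpha4\,(\delta\mu_g-\alpha\rho)\ \ge\ 0.
\end{aligned}
$$

Moreover, $n\mu_g(\alpha)\ge(n-\delta)\mu_g>0$. Thus no product $x_i(\alpha)s_i(\alpha)$ vanishes on this interval of step sizes, and $x(\alpha),s(\alpha)$ stay positive by continuity. □

**Theorem 2.3.** Let $\tau>1$ and $(x^0,y^0,s^0)\in\mathcal N_\infty^-(1/\tau)$. The iterates of the Adaptive Algorithm satisfy

$$(x^k)^Ts^k\le\Big(1-\frac\delta n\Big)^k(x^0)^Ts^0.\tag{6}$$

Consequently, if $0<\epsilon<(x^0)^Ts^0$, then $(x^k)^Ts^k<\epsilon$ for every iterate with

$$k\ge K:=\left\lceil\frac{\tau^2}{2(\tau-1)}\,n\log\frac{(x^0)^Ts^0}{\epsilon}\right\rceil.$$

In particular, for fixed $\tau$ the algorithm stops within $O(n\log\frac{(x^0)^Ts^0}{\epsilon})$ iterations.

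P r o o f. By (4) and Theorem 2.2, each iteration lowers the gap by

$$\alpha_c\rho\ge\delta\mu_g=\frac\delta n\,x^Ts.$$

This proves (6). The rest follows from $(1-\delta/n)^k<\exp(-k\delta/n)$ for $k\ge1$. □

## 3. CONCLUDING REMARKS

Theorem 2.3 gives [3, Theorem 2.8] for the same algorithm under the same hypotheses. The step size bound of [3, Theorem 2.7] was not needed, but it follows at once: since $\rho\le n\mu_g$, we get $\alpha_c\ge\delta/n=2(\tau-1)/(\tau^2n)$.

Theorem 2.2 covers a whole segment, so nothing changes if the line search stops at its first exit from the neighborhood. One may also impose $\alpha\le1$. Indeed, $\rho\ge n(1-\gamma)\mu_g$ gives $\delta\mu_g/\rho\le2\gamma/n$, so (6) is unaffected for $n\ge2$. For $n=1$, a unit step multiplies the gap by at most $\gamma$, and the order of the bound is again preserved.

The shorter argument also gives a better constant. The proof of [3, Theorem 2.8] contains a sign slip: the factor $1-\alpha+\alpha\mu_t/\mu_g$ from (4) appears there as $1-\alpha-\alpha\mu_t/\mu_g$. With the sign corrected, that proof gives (6) with $(1-\gamma)\delta$ in place of $\delta$. The value printed in [3] is $(1+\gamma/2)\delta$. We do not claim that value, but our $\delta$ is within a factor $3/2$ of it for all $\tau>1$.

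Finally, equation (5) entered only through Lemma 2.1. The proof therefore applies to every rule that selects $\mu\in[\frac12\gamma\mu_g,\gamma\mu_g]$. For $\mu>\gamma\mu_g$ the residual may have negative components, and our argument does not replace the classical analysis [2, 4] in that range.
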